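# What the AIM Algorithm Learns on Fine Discretizations

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive imputation and maximization (AIM) algorithm learns a parametric model from coarse data without assumptions on the coarsening mechanism. Continuous data are first discretized, and on a fixed grid the likelihood may have a large set of maxima. We ask what becomes of this set when the grid is refined with the sample size $N$, and find that the grid turns into an identifying assumption. When the number of cells lies between the orders $N/\log N$ and $N$, the maxima contract to the compatible parameters that maximize an explicit margin. Under a strict compatibility condition we determine the sharp thresholds of this contraction. The limit depends on the relative sizes of the cells. Cells of equal width can be inconsistent even when values are missing completely at random. Cells of equal frequency are consistent in that case, and also for a class of non-ignorable mechanisms under which EM fails and the parameter is not identified. For log-concave location-scale models on the line the likelihood is concave, so our results describe the output of the algorithm from any starting point. On still finer grids AIM turns into EM, in one stage for each dimension.

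**Keywords:** incomplete data, coarse data, discretization, partial identification, expectation maximization, large deviations

## 1. Introduction

### 1.1 Learning from Discretized Coarse Data

A coarse observation reports a set that contains the value of interest (Heitjan and Rubin, 1991). Missing and binned values are the main examples. The EM algorithm ignores the mechanism that produced these sets. The AIM algorithm (Jaeger, 2006, 2022) instead treats the mechanism as an unrestricted nuisance parameter. Its guarantee is correspondingly weaker: in the large sample limit, the true parameter is one of possibly many likelihood maxima.

For continuous data, Jaeger (2022) applies AIM after a discretization, justifies this for every fixed grid, and leaves the choice of granularity open. A fixed grid discards information, so one would like to refine it as the sample grows. This raises a question that comes before that of an optimal choice: *which parameters does AIM select when the grid is refined?*

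One might expect the maxima to approach the set of all parameters compatible with the observed data distribution, and merely to become noisy once the cells are small. We show that the noise has a systematic effect and leads to a deterministic limit.

### 1.2 Set-Valued Estimation: a Brief Survey

The compatible parameters form the *identified set* (Manski, 2003). Compatibility can be expressed by infinitely many inequalities (Artstein, 1983; see Ma et al., 2024, for missing values). Estimators that enforce many sample inequalities are known to be biased inwards, and the usual remedy is to relax the inequalities (Chernozhukov et al., 2007, 2013). The closest earlier work is that of Menzel (2014), who studies how fast the number of inequalities may grow without destroying consistency. We obtain the exact threshold for the AIM likelihood and identify the limit beyond it. We are not aware of an earlier result of this kind.

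Point estimates from non-ignorable data are normally obtained by adding something explicit. Simas et al. (2026) select a compatible distribution by a chosen convex criterion. Ma et al. (2024) and Verchand et al. (2026) bound the departure from missingness completely at random (MCAR). In our setting the selection is made by the grid alone.

Three ideas in our analysis have precedents elsewhere. The scale $\log N$ arises as in the law of Erdős and Rényi (1970). A sum of exponentially small losses selects a maximum margin, as it does in classification (Rosset et al., 2003). The contact condition of Section 4 is in the style of John (1948) and its functional versions (Ivanov and Tsiutsiurupa, 2021).

### 1.3 The Grid as an Assumption

AIM can move a coarse observation within its set, but it cannot move an exact one. Suppose that a cell receives about $k$ observations. Even under a compatible parameter $\theta$, a cell occasionally holds more exact observations than the model has room for. In the most exposed region this happens with probability about $e^{-k\rho(\theta)}$, where $\rho(\theta)$ is the *margin* defined in Section 2. We prove that these rare cells govern the likelihood, so that AIM prefers large margins.

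Table 1 summarizes the results for missing values on $[0,1]^n$, with $g$ equal intervals on each axis. The number $\rho^*$ is the largest margin of a compatible parameter.

| Granularity | Limit of the likelihood maxima |
|---|---|
| $g^n\ll N/\log N$ | the identified set |
| $g^n\sim\tau N/\log N$, $0<\tau<\rho^*$ | compatible parameters with margin at least $\tau$ |
| $\rho^*N/\log N\le g^n\ll N$ | compatible parameters with maximal margin |
| $g^s\log N\ll N\ll g^{s+1}$, $0<s<n$ | maxima of a hybrid of AIM and EM |
| $g\gg N$ | maxima of the EM objective |

Table 1: The regimes of refinement, under the conditions of Theorems 3 and 7.

Section 2 sets up the model, and Section 3 establishes the first three rows. Section 4 shows how the shape of the grid determines the selected parameter. Section 5 passes from likelihood maxima to the output of the algorithm, and Section 6 establishes the last two rows. The theorems are proved in Appendix A.

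## 2. Likelihood Inference on Growing Grids

Let $K=K_1\times\dots\times K_n$ be a product of compact intervals, called the *window*. The discretization of Jaeger (2022) merges the values on either side of $K_d$ into one tail interval. We build this into the sample space: $\mathcal X_d$ is $K_d$, with or without an isolated point on each side that represents a tail. Let $\nu_d$ be Lebesgue measure plus unit masses at these points. Put $\mathcal X=\prod_d\mathcal X_d$ and $\nu=\bigotimes_d\nu_d$. The complete variable $X$ has $\nu$-density $f_{\theta^*}$, a member of a model $\{f_\theta:\theta\in\Theta\}$.

There are finitely many observation *patterns* $j$. Pattern $j$ reports the coordinates in a set $S_j$ exactly, and reports that the others lie in a closed set $B_j$. The resulting *record* $Y=(j,X_{S_j})$ is identified with the set $\{X_{S_j}\}\times B_j$. Pattern $0$ is the only one that reports all coordinates, and its records are called *exact*. Any other pattern for which $B_j$ is no restriction is a *missing-value pattern*.

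A *mechanism* $\lambda$ consists of the conditional probabilities $\lambda_j(x)$ of the patterns given $X=x$, where $\lambda_j$ vanishes if the unreported coordinates lie outside $B_j$. Write $[h]_j$ for the integral of a function $h$ over the coordinates outside $S_j$. Under the true mechanism $\lambda^*$, the records of pattern $j$ have density $q_j=[f_{\theta^*}\lambda_j^*]_j$. We abbreviate
$$\pi=\lambda_0^*,\qquad q=q_0=\pi f_{\theta^*}.$$

**Assumption 1** $\Theta$ is a compact subset of a Euclidean space, and $f_\theta(x)$ is positive and jointly continuous.

**Assumption 2** $\pi$ is continuous, and every $q_j$ is bounded away from zero.

These two assumptions are in force throughout. A parameter $\theta$ is *compatible* if some mechanism satisfies $[f_\theta\lambda_j]_j=q_j$ almost everywhere for all $j$. The compatible parameters form the identified set $\Theta_I$. They satisfy $f_\theta\ge q$.

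We observe $N$ independent records $Y^{(1)},\dots,Y^{(N)}$. A *grid* $W_N$ partitions $\mathcal X$ into cells, and each record is replaced by the set $U^{(i)}$ of cells that it meets. With $p_w=P_\theta(w)$, the assumption-free profile log-likelihood is
$$LL_{sat}(\theta)=\max_\lambda\sum_{i=1}^N\log\sum_{w\in U^{(i)}}p_w\lambda_{w,U^{(i)}},\tag{1}$$
where each $\lambda_{w,\cdot}$ is a probability distribution on the sets of cells that contain $w$.

A *completion* is a distribution $Q=\frac1N\sum_iQ_i$ on $W_N$, where $Q_i$ is a distribution on $U^{(i)}$. Theorem 3 of Jaeger (2022) states that $-LL_{sat}(\theta)/N$ equals
$$D_N(\theta)=\min_{Q\text{ a completion}}KL(Q,P_\theta)$$
up to a term that does not depend on $\theta$. AIM minimizes $KL(Q,P_\theta)$ alternately in $Q$ and $\theta$.

Let $\hat\Theta_N$ be the set of minimizers of $D_N$. We write $\hat\Theta_N\rightsquigarrow A$ if $\sup_{\theta\in\hat\Theta_N}\operatorname{dist}(\theta,A)\to0$ in probability, and "w.h.p." for "with probability tending to one".

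**Assumption 3** There are $\epsilon\in(0,1)$, numbers $k=k_N\to\infty$ and a continuous function $v:K\to(0,\infty)$ such that, for large $N$:

- All cells have diameter at most $N^{-\epsilon}$. Each cell is therefore contained in $K$ (*inner*) or disjoint from it (*outer*).
- $N\nu(w)=(1+o(1))\,k\,v(x)$, uniformly over inner cells $w$ and points $x\in w$.
- $N\nu(w)\ge N^\epsilon$ for outer cells $w$.

We call $v$ the *profile* of the grid. The equal-width grid with $g$ intervals per axis has $v=1$ and $k=N\nu(K)/g^n$. It satisfies Assumption 3 if $k\to\infty$ and $g$ grows at least like a power of $N$.

Every profile can be realized when $k=o(\sqrt N)$. Cut the window into about $\sqrt N$ congruent boxes, and cut a box $B$ with center $x_B$ into $\lceil N\nu(B)/(kv(x_B))\rceil$ slices of equal volume. Outside the window, use the coarse grid of the first step.

**Definition 1** *For $a,b>0$ let $\kappa(a,b)=a\log(a/b)-a+b$ if $a\ge b$, and let $\kappa(a,b)=0$ for $0\le a<b$. The* margin *of $\theta$ is*
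$$\rho(\theta)=\min_{x\in K}\ v(x)\,\kappa\big(f_\theta(x),q(x)\big).\tag{2}$$
*The points attaining this minimum form the* contact set *of $\theta$. Let $\rho^*$ be the maximum of $\rho$ on $\Theta_I$, and $\Theta_v$ the set on which it is attained.*

The function $\kappa$ is continuous, homogeneous of degree one, nondecreasing in $a$ and nonincreasing in $b$. The set $\Theta_I$ is closed, as the proof of Lemma 8 shows.

**Example 1** *Let $X$ be standard Gaussian with density $\varphi$, and let $K=[-3,3]$, with two tail points. Each value is either reported exactly or missing. The model is a large compact set of Gaussians. Here $\theta$ is compatible if and only if $f_\theta\ge q$ on $\mathcal X$. If $\pi<1$ everywhere, then $\Theta_I$ contains a neighborhood of $\theta^*$, so the parameter is not identified.*

## 3. The Limit of the Likelihood Maxima

Our first theorem covers all patterns and all shapes of cells.

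**Theorem 2** *Suppose that Assumption 3 holds with $k=o(\log N)$. Then $\hat\Theta_N\rightsquigarrow\Theta_v$.*

To locate the transition exactly, we need the coarse records to be able to absorb small sampling errors. Call $\theta$ *strictly compatible* if it is compatible through a mechanism with the following property. There is a nonempty family of missing-value patterns, each with $\inf_x\lambda_j(x)>0$, such that no coordinate is reported by all of them. A single pattern in which everything is missing suffices. So do the two patterns of bivariate data in which one value is missing.

Let $\Theta^\circ$ be the set of strictly compatible parameters, and let $\rho^\circ=\sup_{\Theta^\circ}\rho$. We have $\rho^\circ=\rho^*$ whenever $\Theta^\circ$ is dense in $\Theta_I$. Table 1 is stated for this case.

**Theorem 3** *Suppose that Assumption 3 holds, that $W_N$ is a product of partitions of the axes, and that $\Theta^\circ\neq\emptyset$. Let $(\log N)/k\to\tau\in[0,\infty]$.*

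**A.** *Every $\theta\in\Theta^\circ$ with $\rho(\theta)>\tau$ belongs to $\hat\Theta_N$ w.h.p.*

**B.** *$\hat\Theta_N\rightsquigarrow\{\theta\in\Theta_I:\rho(\theta)\ge\min(\tau,\rho^\circ)\}$.*

Thus a strictly compatible true parameter with less than maximal margin $\rho^\circ$ has a sharp threshold. It is a likelihood maximum w.h.p. if $\tau<\rho(\theta^*)$. If $\tau>\rho(\theta^*)$, all maxima stay a fixed distance away from it w.h.p. The set of maxima contracts until $\tau$ reaches $\rho^*$, and further refinement with $k\to\infty$ does not change its limit.

The normalized likelihood gap between $\theta^*$ and the maximum still tends to zero, as it does on a fixed grid (Jaeger, 2022, Theorem 5). On a growing grid, this no longer places $\theta^*$ near the maxima.

## 4. The Choice of Profile

Say that a set $Z\subseteq K$ *pins* $\theta_0$ if every $\theta\ne\theta_0$ has $f_\theta(x)<f_{\theta_0}(x)$ at some $x\in Z$. When $\mathcal X=K$ and distinct parameters have distinct densities, $K$ pins every parameter.

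**Theorem 4** *Let $\theta_0\in\Theta_I$ have contact set $Z$.*

**A.** *If $Z$ pins $\theta_0$, then $\Theta_v=\{\theta_0\}$.*

**B.** *Suppose that $f_\theta=h\exp(\theta\cdot T-\Psi(\theta))$ on $K$, with $T$ continuous and $\Psi$ differentiable and strictly convex. If*
$$\nabla\Psi(\theta_0)\in\operatorname{conv}T(Z),\tag{3}$$
*then $Z$ pins $\theta_0$. If (3) fails and $\theta_0$ is an interior point of $\Theta_I$, then $\theta_0\notin\Theta_v$.*

For Gaussians, (3) says that some distribution on $Z$ has the mean and covariance specified by $\theta_0$.

**Corollary 5**

**a.** *Let $\theta_0\in\Theta_I$ be pinned by $K$, with $f_{\theta_0}>q$ on $K$. The profile $v=1/\kappa(f_{\theta_0},q)$ gives $\Theta_v=\{\theta_0\}$.*

**b.** *For the* equal-frequency *profile $v=1/q$, the set $\Theta_v$ consists of the minimizers of $\max_Kq/f_\theta$ in $\Theta_I$. It equals $\{\theta^*\}$ whenever the set of maximum points of $\pi$ on $K$ pins $\theta^*$. In particular, this holds if $\pi$ is constant on $K$ and $K$ pins $\theta^*$.*

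**c.** *Let $\mathcal X=K$, let each record be exact or entirely missing, and let $\pi<1$ be constant. If $vq$ is not constant, there is a one-parameter exponential family containing the true density for which $\theta^*\notin\Theta_v$.*

By part a, the grid can steer AIM to a prescribed compatible answer. By parts b and c, equal frequency is the only profile, up to scale, that is consistent under MCAR in every identifiable model on $K$.

The equal-frequency grid can be built from data. In the construction of Section 2, replace $q$ by a uniformly consistent estimate from an independent pilot sample. Theorem 2 then applies conditionally on the pilot sample, along almost surely convergent subsequences, and hence holds unconditionally.

**Example 2** *(Example 1 continued) Let $\pi=1/2$, so that the data are MCAR and EM is consistent. Use $g$ cells of equal width.*

*Consider $N(0,\sigma^2)$ with $1\le\sigma<2$, which is strictly compatible. With $L=\log(f_\theta/q)$ we have $\kappa(f_\theta,q)=q\int_0^Lte^t\,dt$. The integral is log-concave in $L$, and both $L$ and $\log q$ are affine in $x^2$. The minimum in (2) is therefore attained at $x=0$ or $|x|=3$. The values at these points are as follows.*

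| $\sigma$ | $x=0$ | $x=\pm3$ |
|---|---|---|
| 1.28 | 0.0269 | 0.0262 |
| 1.29 | 0.0258 | 0.0278 |

*They agree at some $\sigma_0\in(1.28,1.29)$, where the contact set contains $\{-3,0,3\}$. These points support a distribution with mean $0$ and variance $\sigma_0^2$. By Theorem 4, $\Theta_v$ consists of $N(0,\sigma_0^2)$ alone, with $\sigma_0^2\approx1.65$.*

*Here $k=6N/g$, $\rho(\theta^*)=\varphi(3)(\log2-\frac12)\approx0.00086$ and $\rho^*\approx0.0266$. Asymptotically, the true parameter ceases to be a maximum at $g\approx0.005\,N/\log N$. For $0.16\,N/\log N\le g\ll N$, all maxima converge to a Gaussian whose variance is about 65% too large.*

**Example 3** *(Example 1 continued) Let $\pi<1$ be constant up to $x=1/3$ and decreasing afterwards, so that large values are withheld more often. The parameter is not identified. EM is inconsistent, because it uses only the exact records, which are shifted to the left.*

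*The distribution with masses $0.1$ at $-3$ and $0.9$ at $1/3$ has mean $0$ and variance $1$. It is supported on maximum points of $\pi$. Hence AIM on an equal-frequency grid with $1\ll k\ll\log N$ is consistent. It needs no knowledge of the level of $\pi$, of where the decrease begins, or of its form.*

## 5. Convergence

The general convergence theory of AIM guarantees only that accumulation points are fixed points (Jaeger, 2022, Theorem 7). In one dimension more is true, for every data set and every grid.

**Theorem 6** *Let the model be a location-scale family on $\mathbb R$ with a positive log-concave density. Parameterize it by $\theta=(\mu/\sigma,1/\sigma)$ in a compact convex set $\Theta$. Let all cells be nondegenerate intervals, and let all records be points or intervals. Then $LL_{sat}$ is concave. From any starting point, every accumulation point of the AIM iterates, with exact steps, lies in $\hat\Theta_N$.*

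The theorem covers the binned Gaussian model of Jaeger (2022). In particular, on the fine grids of Example 2, AIM converges to the biased answer even when it is initialized with the consistent EM estimate.

## 6. From AIM to EM

It remains to consider grids on which most cells contain no exact record. Let $\mathcal X=[0,1]^n$, and let all non-exact patterns be missing-value patterns, with distinct sets $S_j$. Use the equal-width grid with $g$ intervals per axis.

Fix $0\le s<n$. Call pattern $j$ *dense* if $|S_j|\le s$, and *sparse* otherwise. Define
$$\ell_s(\theta)=\sum_{j\text{ sparse}}\int q_j\log[f_\theta]_j+\sup_\lambda\sum_{j\text{ dense}}\int q_j\log[f_\theta\lambda_j]_j,\tag{4}$$
where the supremum is over measurable $\lambda_j\ge0$ with $\sum_{j\text{ dense}}\lambda_j\le1$.

**Theorem 7** *Let $j_i$ be the pattern of record $i$. If $g^s\log N=o(N)$ and $N=o(g^{s+1})$, then*
$$\sup_{\theta\in\Theta}\Big|\frac1NLL_{sat}(\theta)+\frac{\log g}N\sum_i|S_{j_i}|-\ell_s(\theta)\Big|\to0$$
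*in probability. Consequently $\hat\Theta_N\rightsquigarrow\arg\max\ell_s$.*

The first term of (4) treats the sparse patterns as ignorable. The second makes no assumption about the dense ones. As the grid is refined, patterns become ignorable in decreasing order of the number of values they report. For $s=0$ the second term vanishes, and $\ell_0$ is the population face-value log-likelihood, which is the objective of EM.

## 7. Conclusion

The AIM likelihood makes no assumption about the coarsening mechanism, but a fine grid does. With $o(N/\log N)$ cells, the grids of Theorem 3 retain every strictly compatible parameter, and this order cannot be improved in general. Beyond it the profile of the grid selects a parameter, and eventually the likelihood becomes that of EM. A user who wants the identified set should stay below the threshold or relax the maximization. A user who accepts a point estimate has a reason to prefer cells of equal frequency.

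Our results are asymptotic, and we have not derived rates. They concern a fixed window and exact maximization. An implementation that stops early may not resolve likelihood differences of size $e^{-k\rho}$. We have also left open the narrow transitions between the last three rows of Table 1 and between the stages of Theorem 7.

## Appendix A. Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on $N$. Let $N_w$ be the number of exact records in cell $w$. Put $\hat q_w=N_w/N$ and $q_w=\int_wq\,d\nu$. Under Assumption 3 there are $o(N)$ cells.

Multinomial counts are negatively associated, and so are functions of distinct counts that are all nondecreasing or all nonincreasing (Joag-Dev and Proschan, 1983). Such variables have nonpositive covariances, and their sums obey Hoeffding's inequality as if they were independent (Dubhashi and Ranjan, 1998).

We first prove matching lower and upper bounds on $D_N$.

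**Lemma 8** *Suppose that Assumption 3 holds, and let $\theta_0\in\Theta$.*

**a.** *If $\theta_0\notin\Theta_I$, then $\theta_0$ has a neighborhood $V$ with $\inf_VD_N\ge c$ w.h.p.*

**b.** *If $\rho(\theta_0)<r<\liminf(\log N)/k$, then $\theta_0$ has a neighborhood $V$ with $\inf_VD_N\ge e^{-kr}$ w.h.p.*

**Proof** **a.** Consider all joint laws of $(X,Y)$ under which $X\in Y$ and $Y$ has the observed distribution. The records form a compact space, and the relation $x\in y$ is closed. The $X$-marginals of these laws therefore form a convex, weakly compact set. It contains $P_\theta$ exactly when $\theta\in\Theta_I$, so $\Theta_I$ is closed.

Separate $P_{\theta_0}$ from this set by a continuous function $h$. Choosing $X$ as a measurable minimizer of $h$ on $Y$ gives
$$E_\theta h\le E\min_{x\in Y}h(x)-c$$
for all $\theta$ in a neighborhood $V$ of $\theta_0$.

Pick a point $x_w$ in each cell. By uniform continuity, $\sum_wp_wh(x_w)=E_\theta h+o(1)$, and every completion satisfies
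$$\sum_wQ_wh(x_w)\ge\frac1N\sum_i\min_{x\in Y^{(i)}}h(x)-o(1).$$
By the law of large numbers, w.h.p. all completions are at total variation distance at least $c$ from all $P_\theta$ with $\theta\in V$. Pinsker's inequality gives the claim.

**b.** Every completion has $Q_w\ge\hat q_w$. Since $KL(Q,P_\theta)=\sum_w(Q_w\log(Q_w/p_w)-Q_w+p_w)$ has nonnegative terms,
$$D_N(\theta)\ge\sum_w\kappa(\hat q_w,p_w).\tag{5}$$
Let $x_0$ be a contact point of $\theta_0$. Choose $z>\max(f_{\theta_0}(x_0),q(x_0))$ and $r_1$ such that
$$v(x_0)\kappa(z,q(x_0))<r_1<r,$$
and put $l=\lceil kv(x_0)z\rceil$.

By continuity there are $\delta>0$, a ball around $x_0$ and a neighborhood $V$ of $\theta_0$ with the following properties. For large $N$, every inner cell $w$ meeting the ball satisfies $l\ge(1+\delta)Np_w$ for all $\theta\in V$, and
$$P(N_w=l)=\exp\big(-\kappa(l,Nq_w)+O(\log k)\big)\ge e^{-kr_1}.$$
The equality is Stirling's formula, using $k=O(\log N)$.

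There are at least $cN/k$ such cells. The number of them with $N_w\ge l$ has mean at least $c(N/k)e^{-kr_1}$, which tends to infinity. By negative association its variance is at most its mean, so w.h.p. it exceeds half its mean.

Each of these cells contributes at least $(l/N)\,\kappa(1,1/(1+\delta))\ge ck/N$ to (5), for every $\theta\in V$. Thus $\inf_VD_N\ge ce^{-kr_1}\ge e^{-kr}$ w.h.p. ■

**Lemma 9** *Suppose that Assumption 3 holds. Let $\theta\in\Theta_I$ and $0<r<\rho(\theta)$.*

**a.** *W.h.p. $D_N(\theta)<e^{-kr}+N^{-\epsilon/4}$.*

**b.** *If $\theta\in\Theta^\circ$ and $W_N$ is a product grid, then $D_N(\theta)<e^{-kr}$ w.h.p. If also $r>\limsup(\log N)/k$, then $D_N(\theta)=0$ w.h.p.*

**Proof** Fix a mechanism $\lambda$ that witnesses compatibility, or strict compatibility in part b. Choose $\delta\in(0,1)$ and $r_1$ with
$$r<r_1<\min_Kv\,\kappa\big((1-\delta)f_\theta,q\big).$$
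In particular $(1-\delta)f_\theta>q$ on $K$, so $u_w:=p_w-q_w\ge\delta p_w$ for inner cells. Define
$$b_w=\begin{cases}\max(p_w,\ \hat q_w+\delta p_w)&w\text{ inner},\\ p_w&w\text{ outer},\end{cases}\qquad R_N=\sum_wb_w\log\frac{b_w}{p_w}.$$
We show that $R_N$ is small, and then construct a completion that nearly fits below the $b_w$.

*Step 1: the size of $R_N$.* For an inner cell put
$$p'=(1-\delta)p_w,\qquad a=\log(p'/q_w)\ge c,\qquad \xi=\frac{b_w}{p_w}=1+\frac{(N_w-Np')^+}{Np_w}.$$
For large $N$ we have $aNp_w\ge2$. On the event $\xi>1$, therefore,
$$\max(1,\xi\log\xi)\le e^{2(\xi-1)}\le e^{a(N_w-Np')}.$$
The expectation of the last expression is at most
$$\exp\big(Nq_w(e^a-1)-aNp'\big)=e^{-N\kappa(p',q_w)}\le e^{-kr_1}.$$
Summing over the cells gives
$$ER_N\le e^{-kr_1},\qquad P(R_N>0)\le Ne^{-kr_1}.\tag{6}$$
By Markov's inequality, $2R_N<e^{-kr}$ w.h.p.

*Step 2: a completion.* For a non-exact record $y$ of pattern $j$, let
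$$\gamma(w|y)=\frac{[1_wf_\theta\lambda_j]_j(y)}{q_j(y)}.$$
This is the conditional probability of $w$ given $y$ under $(f_\theta,\lambda)$. For exact records put $\gamma=0$. Then $E\gamma(w|Y)=u_w$. For inner cells, the diameter bound and Assumption 2 give
$$\gamma(w|y)\le CN^{-\epsilon}.\tag{7}$$

Let $t_w=(b_w-\hat q_w)/u_w$ for inner cells and $t_w=1$ for outer cells. Then $\delta\le t_w\le1/\delta$, and $t_w$ is a nonincreasing function of $N_w$. Complete each non-exact record by
$$Q_i(w)=\frac{\gamma(w|Y^{(i)})\,t_w}{z_i},\qquad z_i=\sum_w\gamma(w|Y^{(i)})\,t_w.$$

Put $\eta=N^{-\epsilon/3}$. We claim that the following bounds hold w.h.p., simultaneously for all cells, all patterns $j\ne0$ and all non-exact records:
$$\Big|\frac1N\sum_{i:\,j_i=j}\gamma(w|Y^{(i)})-\int_wf_\theta\lambda_j\,d\nu\Big|\le\eta p_w,\qquad|\hat q_w-q_w|\le\eta p_w\ \ (w\text{ outer}),\tag{8}$$
$$1-\eta\le z_i\le1+Ck^{-1/2}+\eta.\tag{9}$$

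In (8) the summands are nonnegative and have mean at most $p_w$. They are bounded by $\beta=CN^{-\epsilon}$ for inner cells and by $\beta=1$ for outer cells. In both cases $Np_w/\beta\ge cN^\epsilon$. By Bernstein's inequality, each bound fails with probability at most $2\exp(-cN^{\epsilon/3})$.

For (9), condition on $Y^{(i)}=y$. The counts $N_w$ are then multinomial with $N-1$ trials. For inner cells,
$$\frac{p_w-\hat q_w}{u_w}\le t_w\le1+\frac{|\hat q_w-q_w|}{u_w},$$
so $1\le Et_w\le1+Ck^{-1/2}$. The same bounds hold for the conditional mean of $z_i$.

The $t_w$ are negatively associated, and $\sum_{w\text{ inner}}\gamma(w|y)^2\le CN^{-\epsilon}$ by (7). By Hoeffding's inequality, $z_i$ deviates from its conditional mean by more than $\eta$ with probability at most $2\exp(-cN^{\epsilon/3})$. A union bound proves the claim.

The completion is
$$Q_w=\hat q_w+\frac{t_w}N\sum_{i\text{ non-exact}}\frac{\gamma(w|Y^{(i)})}{z_i}.$$
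Moreover, $\hat q_w+t_wu_w$ equals $b_w$ for inner cells, and is within $\eta p_w$ of $b_w$ for outer cells. Hence (8) and (9) give, uniformly in $w$,
$$-o(1)\le\frac{Q_w-b_w}{p_w}\le C\eta.\tag{10}$$
Since $b_w\ge p_w$, we have $Q_w\le(1+C\eta)b_w$, and so
$$KL(Q,P_\theta)\le\log(1+C\eta)+\sum_wQ_w\log\frac{b_w}{p_w}\le C\eta+2R_N.$$
This proves part a.

*Step 3: removing the error term.* Assume the hypotheses of part b. By (10), $\omega:=\sum_wb_w-1$ is nonnegative and $o(1)$. We show that the distribution $Q'_w=b_w-\omega p_w$ is itself a completion.

Let $h$ be the step function with value $(Q'_w-Q_w)/\nu(w)$ on $w$. It has integral zero, and $\|h\|_\infty=o(1)$ by (10). Number the patterns in the definition of strict compatibility $1,\dots,m$. Let $A_j$ be the operator that averages over the coordinates outside $S_j$ with respect to $\nu$. On a product grid, $A_j$ maps step functions to step functions.

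Every coordinate is averaged by at least one $A_j$, so $A_m\cdots A_1h=0$. Therefore
$$h=\sum_{j=1}^mh_j,\qquad h_j=(I-A_j)A_{j-1}\cdots A_1h,$$
with $\|h_j\|_\infty=o(1)$ and $A_jh_j=0$.

The discretized records of pattern $j$ are slabs, and the possible slabs partition the grid. The function $h_j$ integrates to zero over each of them. By (8), (9) and $\inf\lambda_j>0$, the records of pattern $j$ with a given slab together contribute at least $cp_w$ to $Q_w$ for every cell $w$ of that slab.

Adding $h_j\nu(w)$ to this contribution keeps it nonnegative and preserves its total over the slab. We divide the modified contribution equally among those records. Doing this for all $j$ and all slabs gives the completion $Q'$.

Since $Q'_w\le b_w$, we obtain $D_N(\theta)\le R_N$ w.h.p. Both statements of part b now follow from (6). ■

**Proof of Theorems 2 and 3** Part A of Theorem 3 is the last statement of Lemma 9b, with $\tau<r<\rho(\theta)$.

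For the other claims, by compactness it suffices to show that each $\theta_0$ outside the asserted limit set has a neighborhood that w.h.p. contains no minimizer of $D_N$.

Suppose first that $\theta_0\notin\Theta_I$. The empirical distribution of the cells of the unobserved complete data is a completion. Bounding $KL$ by the chi-square divergence gives $ED_N(\theta^*)\le|W_N|/N\to0$. Lemma 8a now excludes a neighborhood of $\theta_0$.

Next let $\theta_0\in\Theta_I$. For Theorem 2, choose $\theta_1\in\Theta_v$ and $\rho(\theta_0)<r<r'<\rho^*$. Since $k\to\infty$ and $k=o(\log N)$, Lemmas 9a and 8b give w.h.p.
$$D_N(\theta_1)<e^{-kr'}+N^{-\epsilon/4}<e^{-kr}\le\inf_VD_N.$$
For Theorem 3B, choose $\rho(\theta_0)<r<\min(\tau,\rho^\circ)$, and $\theta_1\in\Theta^\circ$ with $\rho(\theta_1)>r$. Lemmas 9b and 8b give $D_N(\theta_1)<e^{-kr}\le\inf_VD_N$ w.h.p. ■

**Proof of Theorem 4** **A.** Let $\theta\in\Theta_I$ differ from $\theta_0$. At some $x\in Z$ we have $q(x)\le f_\theta(x)<f_{\theta_0}(x)$. As $\kappa(\cdot,b)$ is strictly increasing on $[b,\infty)$, it follows that $\rho(\theta)<\rho(\theta_0)$.

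**B.** Under (3), take a distribution on $Z$ under which $T$ has mean $\nabla\Psi(\theta_0)$. For $\theta\ne\theta_0$, the mean of $\log(f_\theta/f_{\theta_0})$ under this distribution is
$$(\theta-\theta_0)\cdot\nabla\Psi(\theta_0)-\Psi(\theta)+\Psi(\theta_0)<0.$$
Hence $Z$ pins $\theta_0$.

If (3) fails, there is a vector $u$ with $u\cdot(T-\nabla\Psi(\theta_0))\ge c$ on a neighborhood $G$ of the compact set $Z$. For small $t>0$, the parameter $\theta_0+tu$ is compatible, and its density exceeds $f_{\theta_0}$ on $G$. Outside $G$, the function minimized in (2) exceeds $\rho(\theta_0)$ by a fixed amount at $t=0$, so it still exceeds $\rho(\theta_0)$ for small $t$. Thus $\rho(\theta_0+tu)>\rho(\theta_0)$. ■

**Proof of Corollary 5** In part a, the contact set of $\theta_0$ is $K$. In part b, homogeneity gives $\rho(\theta)=\kappa(\min_Kf_\theta/q,1)$, and the contact set of $\theta^*$ is the set of maximum points of $\pi$. Theorem 4A applies in both cases.

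For part c, take $T=-vq$ and $f_\theta\propto qe^{\theta T}$ with $|\theta|\le1$. Then $\theta^*=0$ is an interior point of $\Theta_I=\{\theta:f_\theta\ge q\}$. On its contact set, $T$ equals its maximum, which exceeds its mean. So (3) fails. ■

**Proof of Theorem 6** Let $m(U)$ be the empirical frequency of the discretized record $U$. By (1), $LL_{sat}(\theta)/N$ is the maximum of $\sum_Um(U)z_U$ over those $z$ for which some $\lambda$ satisfies
$$e^{z_U}\le\sum_{w\in U}p_w\lambda_{w,U}\quad\text{for all observed }U.$$
By the supply and demand theorem (Gale, 1957), such a $\lambda$ exists if and only if
$$\sum_{U\subseteq A}e^{z_U}\le P_\theta(A)\tag{11}$$
for all sets $A$ of cells. Every observed $U$ is an interval, so both sides of (11) are additive over the maximal intervals of $A$. It therefore suffices to impose (11) for intervals.

For an interval $A$, the function $\log P_\theta(A)$ is concave in $(\mu/\sigma,1/\sigma)$ (Burridge, 1981; Pratt, 1981). After taking logarithms, (11) is thus a jointly convex constraint on $(z,\theta)$. Maximizing over $z$ shows that $LL_{sat}$ is concave, and $D_N$ convex, on the whole half-plane $1/\sigma>0$.

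Let $Q^t$ be the optimal completion at the iterate $\theta_t$. For all $\theta'\in\Theta$,
$$D_N(\theta_{t+1})\le KL(Q^t,P_{\theta_{t+1}})\le KL(Q^t,P_{\theta'}).$$
Taking $\theta'=\theta_t$ shows that $D_N(\theta_t)$ decreases to a limit. If $(Q^t,\theta_t)\to(Q,\theta)$ along a subsequence, it follows that
$$KL(Q,P_\theta)=D_N(\theta)\le KL(Q,P_{\theta'})\quad\text{for all }\theta'\in\Theta.$$
So $\theta$ minimizes the differentiable function $KL(Q,P_\cdot)$ on $\Theta$. This function majorizes the convex function $D_N$ and touches it at $\theta$, so the two have the same gradient there. Hence $\theta$ satisfies the first-order condition for minimizing $D_N$ on $\Theta$, which is sufficient by convexity. ■

**Proof of Theorem 7** Replacing $\theta$ by $\theta'$ changes each of $LL_{sat}/N$ and $\ell_s$ by at most $\|\log f_\theta-\log f_{\theta'}\|_\infty$. It therefore suffices to prove convergence for a fixed $\theta$.

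Let $\bar f$ be the step function of cell averages of $f_\theta$. Then $\bar f/f_\theta\to1$ uniformly. The normalized likelihood in the theorem is the maximum of
$$\frac1N\sum_i\log[\bar f\lambda_{j_i}]_{j_i}(Y^{(i)})\tag{12}$$
over step functions $\lambda_j\ge0$ with sum at most one.

*Upper bound.* For sparse patterns, use $\lambda_j\le1$ and the law of large numbers. This gives the first term of (4).

Each slab of a dense pattern has expected count at least $cNg^{-s}\gg\log N$. By the Chernoff bound, w.h.p. all their frequencies are within a factor $1+o(1)$ of their probabilities. The logarithms in (12) are at most a constant $C$. Apply the lower bound on the frequencies to the nonnegative quantities $C-\log[\bar f\lambda_j]_j$. This shows that the dense terms of (12) are at most the second term of (4) plus $o(1)$, uniformly in $\lambda$.

*Lower bound.* Take $\lambda$ nearly optimal in (4). By mixing with a constant, we may assume that its components are bounded away from zero. Their cell averages $\bar\lambda_j$ converge to $\lambda_j$ in $L^1$. Insert $\bar\lambda_j$ into (12) for dense patterns, and $1$ for sparse patterns. By Chebyshev's inequality, the result converges in probability to a value arbitrarily close to $\ell_s(\theta)$.

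This choice violates the constraint on the sum, which we repair as follows. Let $n_w$ be the number of sparse records whose slab contains $w$, and fix $L>0$. In cell $w$, give dense pattern $j$ the probability $\bar\lambda_j/(1+Ln_w)$. Give the pattern of each of the $n_w$ sparse records the probability $L/(1+Ln_w)$. These probabilities sum to at most one.

By Jensen's inequality, the loss in the $i$th term of (12) is at most a weighted average over the cells of its slab, with weights that depend only on $Y^{(i)}$. The quantity averaged is
$$\log(1+Ln_w)\le Ln_w\quad\text{for a dense record},$$
$$\log(1/L+n_w)\le1/L+n_w-1\quad\text{for a sparse record}.$$
Given $Y^{(i)}$, the expected number of other sparse records whose slab contains a given cell is at most $CNg^{-s-1}\to0$. The expected total loss is thus at most $1/L+o(1)$. Markov's inequality and $L\to\infty$ complete the lower bound.

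The statement about maxima follows from uniform convergence and the continuity of $\ell_s$. ■
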